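# A Pathwise Proof of the Regret Guarantees for Learning Beam Search Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam-aware training often stops or resets the search once the best hypothesis is lost, so the trajectories used for learning differ from those seen in decoding. Negrinho, Gormley, and Gordon proved finite sample regret guarantees that account for this difference. We give a shorter, self-contained proof. The concentration bound for uninterrupted search holds however the parameters are updated, so it also applies to the trajectories that a stopped or reset search would have followed. The guarantee for stop and reset then follows from one pointwise inequality, with no comparison of trajectory distributions and no second martingale. The proof covers stochastic policies and divides the deviation term by four.

## 1 Introduction

A structured predictor that will be decoded with beam search can also be trained with it. The training algorithm must then decide what to do when the best hypothesis leaves the beam. Early update [1] stops, and LaSO [2] resets to a correct hypothesis. Negrinho, Gormley, and Gordon [3] placed both in one meta-algorithm, added the option of continuing, and proved four theorems. Their Theorems 1 and 2 concern exact expectations and follow quickly from the definitions. The main result is the finite sample guarantee: Theorem 3 for continuing, and its extension, Theorem 4, for stopping and resetting.

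Their analysis is modeled on those of DAgger [4] and AggreVaTe [5]. Theorem 3 comes from the Azuma–Hoeffding inequality [6, 7], and Theorem 4 takes four more steps:

1. Bound a difference of expectations by the $L_1$ distance between two distributions.
2. Bound that distance by writing the distribution of collected trajectories as a mixture.
3. Deduce an inequality between two population losses and an unknown intervention probability.
4. Build a second martingale that estimates the collected loss and this probability together.

We know of no other proof. Later work studies the meta-algorithm empirically [8], or treats other questions, such as test-time scaling [9] and objectives for survival in the beam [10].

We remove all four steps by showing that Theorem 4 is a corollary of Theorem 3. In each round, consider the trajectory that the current policy would have followed without interruption. Theorem 3 applies to these trajectories even though the learner does not train on them. Their losses equal the observed losses except in interrupted rounds, and those rounds can simply be counted.

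The tools are classical. That online-to-batch concentration holds for an arbitrary learner is due to Cesa-Bianchi, Conconi, and Gentile [11]. Running two processes together until they first differ is a standard coupling [12]. Versions of it appear in imitation learning [13, 14], in policy optimization [15], and as the identical-until-bad argument in cryptography [16]. Our change is to apply concentration to the unobserved trajectory, so that the intervention probability never needs to be estimated.

Our contributions are a reduction of the stop and reset guarantee to the continue guarantee, with a better constant (Section 5.3), and proofs of all four theorems of [3] that cite no other result, not even a concentration inequality (Appendix B).

## 2 Preliminaries

**Structured Prediction as Learning to Search.** We use the setting of [3]. Examples $(x,y)$ are drawn independently from a distribution $\mathcal D$, and policies have parameters $\theta\in\Theta$. As there, we take all functions to be measurable, all expectations to be finite, and minima over $\Theta$ to be attained. Dependence on the example is suppressed in the notation.

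**Search Space and Cost.** An example determines a finite rooted tree whose leaves all have the same depth. Each leaf is a complete output and has a cost. For a node $v$, let $c^*(v)$ be the least cost of a leaf reachable from $v$.

## 3 Beam Search

**Beam Search Space.** A beam is a nonempty set of at most $k$ nodes. A successor of a beam consists of children of its elements. A *complete trajectory* $b_{1:h}$ is a sequence of successive beams that starts with the root alone and ends with a single leaf.

**Beam Costs.** Put $c^*(b)=\min_{v\in b}c^*(v)$ and $c(b,b')=c^*(b')-c^*(b)$. A transition with $c(b,b')>0$ is a *cost increase*.

**Beam Policies.** The policy $\pi(\cdot,\theta)$ assigns to each nonterminal beam $b$ a distribution $\pi(b,\theta)$ over its successors. It usually keeps the highest scoring children, but our proofs do not use this. Its expected cost is
$$c(\theta)=\mathbb E_{(x,y)\sim\mathcal D}\,\mathbb E_{b_{1:h}\sim\pi(\cdot,\theta)}\,c^*(b_h).$$

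## 4 Meta-Algorithm

In round $t\in[m]$, the learner fixes $\theta_t$, draws a fresh example, and collects a trajectory. It uses the losses on that trajectory to choose $\theta_{t+1}$. We write $\mathbb E_t$ for expectation conditional on everything that precedes the draw of example $t$, including $\theta_t$.

### 4.1 Surrogate Losses

Each nonterminal beam has a real surrogate loss $\ell(\theta,b)$. The *total loss* of a trajectory $b_{1:j}$ is $\sum_{i<j}\ell(\theta,b_i)$. The population loss is
$$\ell(\theta,\theta')=\mathbb E_{(x,y)\sim\mathcal D}\,\mathbb E_{b_{1:h}\sim\pi(\cdot,\theta')}\sum_{i=1}^{h-1}\ell(\theta,b_i).$$

### 4.2 Data Collection Strategy

At the current beam $b$, the learned policy proposes $b'\sim\pi(b,\theta_t)$. The strategy either accepts the proposal or *intervenes*.

**stop.** Intervene at a cost increase by making $b'$ the last beam of the trajectory.

**reset.** Intervene at a cost increase by replacing $b'$ with a successor of cost $c^*(b)$ chosen by an oracle, and go on from there.

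**continue.** Never intervene.

Let $\pi_t$ be the resulting data collection policy. Let $\hat\ell(\theta,\pi_t)$ be the total loss of the trajectory it collects in round $t$. Put $\hat\alpha_t=1$ if the first $h-2$ proposals are accepted, and $\hat\alpha_t=0$ otherwise. The last transition is exempt because the last beam carries no loss. For stop and reset, $\hat\alpha_t$ is the empirical estimate of the probability of reaching time $h-1$ with no cost increase.

(The pseudocode for stop in [3] ends one beam earlier than the text, which we follow. For that variant, let $\hat\alpha_t$ require all $h-1$ proposals to be accepted. The proof is unchanged.)

## 5 Theoretical Guarantees

The theorems are numbered as in [3]. We state them here and prove them in Appendix B.

**Definition 1.** An online learning algorithm is *no-regret* if, for every sequence of losses $\ell_t:\Theta\to\mathbb R$, each of which may depend on earlier losses and iterates, the average regret
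$$\gamma_m=\frac1m\sum_{t=1}^m\ell_t(\theta_t)-\min_{\theta\in\Theta}\frac1m\sum_{t=1}^m\ell_t(\theta)$$
tends to zero as $m\to\infty$.

### 5.1 No-Regret Guarantees with Explicit Expectations

The first two theorems concern a learner that is given population losses. Their proofs in [3] are already immediate, and we include the same arguments for completeness.

**Theorem 1.** *If a deterministic no-regret algorithm is run on the losses $\ell(\cdot,\theta_t)$, then*
$$\frac1m\sum_{t=1}^m\ell(\theta_t,\theta_t)=\min_{\theta\in\Theta}\frac1m\sum_{t=1}^m\ell(\theta,\theta_t)+\gamma_m,\qquad\gamma_m\to0.$$

**Theorem 2.** *If also $\ell(\theta,b)\ge\mathbb E_{b'\sim\pi(b,\theta)}c(b,b')$ for all examples, parameters, and nonterminal beams, then*
$$\frac1m\sum_{t=1}^m c(\theta_t)\le\mathbb E\,c^*(b_1)+\min_{\theta\in\Theta}\frac1m\sum_{t=1}^m\ell(\theta,\theta_t)+\gamma_m.$$

### 5.2 Finite Sample Analysis

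For $r\ge0$ and $\delta\in(0,1]$, put
$$\eta_r=r\sqrt{\frac{\log(1/\delta)}{2m}}.$$
The deviation term $\eta=u\sqrt{2\log(1/\delta)/m}$ of [3] equals $\eta_{2u}$. The next theorem makes no assumption on how the learner uses the sampled trajectories, which is what will let us reuse it.

**Theorem 3.** *In each round $t$, let $\theta_t$ be chosen from the past by any rule. Let $L_t$ be the total loss at $\theta_t$ of a complete trajectory sampled from $\pi(\cdot,\theta_t)$ on a fresh example. If all $L_t$ lie in a fixed interval of length $r$, then with probability at least $1-\delta$,*
$$\frac1m\sum_{t=1}^m\ell(\theta_t,\theta_t)\le\frac1m\sum_{t=1}^m L_t+\eta_r.\tag{1}$$

Under continue, $L_t$ is the observed loss. Taking the interval $[-u,u]$ gives exactly Theorem 3 of [3].

### 5.3 Finite Sample Analysis for Arbitrary Data Collection Policies

Under stop or reset, $L_t$ is still observed whenever $\hat\alpha_t=1$. In every other round it exceeds the observed loss by at most $r$. Inserting this in (1) gives the main theorem.

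**Theorem 4.** *Let each $\pi_t$ use stop, reset, or continue, and let the iterates be chosen from the past by any rule. Suppose that the total losses of complete and of collected trajectories lie in a fixed interval of length $r$. Then with probability at least $1-\delta$,*
$$\frac1m\sum_{t=1}^m\ell(\theta_t,\theta_t)\le\frac1m\sum_{t=1}^m\hat\ell(\theta_t,\pi_t)+r\left(1-\frac1m\sum_{t=1}^m\hat\alpha_t\right)+\eta_r.\tag{2}$$

Taking the interval $[0,u]$ gives Theorem 4 of [3], with $\eta/2$ in place of $2\eta$. Appendix B.3 also covers every other unbiased $[0,1]$-valued estimate in place of $\hat\alpha_t$, with $\eta$ in place of $2\eta$.

Two conventions here come from the proof in [3] rather than from its printed statement. That proof takes total losses in $[0,u]$. It also lets $\hat\alpha$ estimate the probability of *no* cost increase, whereas the statement describes the complementary event. Appendix A shows that the claim is false if either convention is dropped.

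To read (2) as a regret bound, run a no-regret algorithm on the losses $\hat\ell(\cdot,\pi_t)$. The first term on the right then equals $\min_\theta\frac1m\sum_t\hat\ell(\theta,\pi_t)+\gamma_m$. If the surrogate satisfies the condition in Theorem 2, adding $\mathbb E\,c^*(b_1)$ to the right side bounds $\frac1m\sum_t c(\theta_t)$, by (3) below.

## 6 Conclusion

The guarantees for stop, reset, and continue all follow from one concentration bound for uninterrupted search. A data collection strategy enters the argument only through the number of rounds in which it intervenes. Counting those rounds directly replaces the comparison of distributions and improves the constant.

## A Considerations on the Hypotheses

This appendix is not used in the proofs. Take one example, one parameter value, $k=1$, and $h=3$. The root has children $v$ and $w$. Each has one leaf child, of cost $0$ and $1$ respectively. The policy chooses $w$. The loss is $u>0$ at $\{w\}$ and zero elsewhere. Then $\ell(\theta,\theta)=u$, while stop and reset intervene in every round and observe loss $0$.

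**The meaning of $\hat\alpha$.** If $\hat\alpha$ estimated the probability of at least one cost increase, the bound of [3] would read $u\le2\eta$. This fails for large $m$.

**The range of the losses.** Change the loss at $\{v\}$ to $-u$, so that reset observes $-u$. Total losses now lie in $[-u,u]$. Charging only $u$ per interrupted round would give $u\le-u+u+2\eta$, which again fails for large $m$. The charge must be the full length of the interval, as in (2).

**Stochastic policies.** Now let the policy choose $v$ or $w$ with equal probability. The proof in [3] writes the distribution of collected trajectories as $\alpha d_\theta+(1-\alpha)q$. Here $d_\theta$ is the policy's own trajectory distribution, $q$ is some distribution, and $\alpha=1/2$ is the probability of no cost increase. Any such mixture visits $w$ with probability at least $1/4$, but reset never visits $w$. Thus that step needs repair for stochastic policies. Our proof does not use it.

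## B No-Regret Guarantees

### B.1 No-Regret Guarantees with Explicit Expectations

*Proof of Theorem 1.* The algorithm is deterministic, so $\theta_t$, and hence $\ell_t=\ell(\cdot,\theta_t)$, is a function of earlier losses and iterates. Definition 1 for this sequence is the claim. ∎

*Proof of Theorem 2.* Telescope along $b_{1:h}\sim\pi(\cdot,\theta)$, and condition the $i$-th term on the example and $b_i$:
$$c(\theta)-\mathbb E\,c^*(b_1)=\mathbb E\sum_{i=1}^{h-1}c(b_i,b_{i+1})\le\ell(\theta,\theta).\tag{3}$$
Average over $\theta_1,\dots,\theta_m$ and apply Theorem 1. ∎

### B.2 Finite Sample Analysis

When $\Theta$ is a single point and $h=2$, Theorem 3 is Hoeffding's inequality for i.i.d. variables, so any proof must contain or cite that inequality. We prove the classical martingale form [6, 7] by Hoeffding's method.

**Lemma 1.** *Let $X_t$ be determined by the end of round $t$ and lie in a fixed interval of length $r$. Put $\mu_t=\mathbb E_tX_t$ and $S=\sum_{t=1}^m(\mu_t-X_t)$. Then $\mathbb P(S>m\eta_r)\le\delta$.*

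*Proof.* The cases $r=0$ and $\delta=1$ are trivial. Otherwise, shift and rescale so that the interval is $[-1,1]$ and $r=2$. By convexity, $e^{-\lambda z}\le\cosh\lambda-z\sinh\lambda$ for $|z|\le1$. Hence
$$\mathbb E_te^{-\lambda X_t}\le g(\lambda):=\cosh\lambda-\mu_t\sinh\lambda.$$
We have $g>0$ and $g''=g$, so $(\log g)''=1-(g'/g)^2\le1$. Since $g(0)=1$ and $g'(0)=-\mu_t$, it follows that $\log g(\lambda)\le-\lambda\mu_t+\lambda^2/2$. Therefore
$$\mathbb E_te^{\lambda(\mu_t-X_t)}\le e^{\lambda^2/2}.$$
Applying this for $t=m,\dots,1$ gives $\mathbb E\,e^{\lambda S}\le e^{m\lambda^2/2}$. With $\lambda=\eta_2=\sqrt{2\log(1/\delta)/m}$, Markov's inequality yields
$$\mathbb P(S>m\lambda)\le e^{-m\lambda^2/2}=\delta.\qquad∎$$

*Proof of Theorem 3.* The example is fresh, so $\mathbb E_tL_t=\ell(\theta_t,\theta_t)$. Apply Lemma 1 with $X_t=L_t$. ∎

### B.3 Finite Sample Analysis for Arbitrary Data Collection Policies

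*Proof of Theorem 4.* Generate round $t$ in the following order. Draw the example, sample a complete trajectory $b_{1:h}\sim\pi(\cdot,\theta_t)$, and call its total loss $L_t$. Then run the data collection strategy, using $b_2,b_3,\dots$ as the proposals until it first intervenes and fresh proposals afterwards. Given $b_{1:i}$, the proposal $b_{i+1}$ has law $\pi(b_i,\theta_t)$, so the distribution of the training run is unchanged.

In every round,
$$L_t\le\hat\ell(\theta_t,\pi_t)+r(1-\hat\alpha_t).\tag{4}$$
Indeed, if $\hat\alpha_t=1$, both losses are sums over the same beams $b_1,\dots,b_{h-1}$. If $\hat\alpha_t=0$, both lie in one interval of length $r$.

Theorem 3 allows any rule for choosing the iterates, so (1) holds for these $L_t$ with probability at least $1-\delta$. Substituting (4) into (1) gives (2). ∎

**Other estimates.** Suppose that round $t$ produces another estimate $\tilde\alpha_t\in[0,1]$ with $\mathbb E_t\tilde\alpha_t=\mathbb E_t\hat\alpha_t$. It might come from extra roll-ins, or be the exact probability. Then $X_t=\hat\ell(\theta_t,\pi_t)+r(1-\tilde\alpha_t)$ lies in a fixed interval of length $2r$, and (4) gives $\mathbb E_tX_t\ge\ell(\theta_t,\theta_t)$. By Lemma 1, (2) holds with $\tilde\alpha_t$ in place of $\hat\alpha_t$ and $\eta_{2r}$ in place of $\eta_r$. For $r=u$, this deviation term is $\eta$.

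**Other strategies.** The proof never uses the reason for an intervention. It therefore also covers the policy that defers to the oracle at each step independently with probability $\beta_t$. For fixed $h$, taking $r=u$ and $\tilde\alpha_t=(1-\beta_t)^{h-2}$ recovers the bound for known schedules in Appendix E.3 of [3].
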